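# HALF-WINDOW PLANNING: SHARP LOOKAHEAD RATES FOR PERISHABLE INVENTORY WITHOUT HOLDING OR SETUP COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product can expire after two periods while its best order depends on demand arbitrarily far ahead. We determine the worst-case cost of seeing demand laws only $L$ periods ahead. The setting is lost-sales inventory with lifetime $2\le m\le L/2$, order cap $A$, zero lead time, and no holding or setup cost. The block analysis of Decision-TabPFN bounds this cost by $O(mA/L)$ per period. Under FIFO, no policy improves that order if demand may exceed the cap. If demand is at most $A$, the optimal rate depends on issuance. It is $\Theta(mA/L^2)$ under FIFO when $A\ge2$, and $\Theta(A/(L\log(L/m)))$ under LIFO when $A\ge2\lceil\log_2 2L\rceil$. The lower bounds use independent demands and allow unlimited memory and computation. Both improved upper bounds allow arbitrarily dependent demand, and one rule attains them: plan $L$ periods and execute half. In the bounded FIFO setting, depth $T^{1/4}$ therefore suffices for $O(\sqrt{T\log T})$ regret under unknown cyclic demand.

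## 1 INTRODUCTION

How far ahead must an inventory planner look when its goods last only a few days? Expiration removes every unit quickly. However, each order affects the next one, so its influence can outlive the goods.

The Decision-TabPFN paper (Anonymous, 2027) obtains square-root regret by planning to the end of the horizon. For shorter blocks, it charges one inventory-value span at each boundary. This gives a $1/L$ cost per period for both oldest-first (FIFO) and newest-first (LIFO) issuance. Its experiments suggest that the two rules respond differently to lookahead. We ask how much of the boundary charge any policy can avoid, in the case without holding or setup costs.

For lower bounds, the difficulty is that a sell-out erases the past. With ample capacity and no setup cost, a hard instance must keep two stock patterns apart using only shortage and waste. For upper bounds, the difficulty is that sell-outs can be arbitrarily rare. We create them by ordering less and bound the cost of doing so. Under FIFO, an exchange argument shows that ordering less also saves waste, which gains a full power of $L$.

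We contribute: **(i)** the three lower bounds in Table 1; **(ii)** matching upper bounds for its last two rows, with no mixing assumption; and **(iii)** a learning guarantee for bounded FIFO demand at planning depth $T^{1/4}$.

**Table 1: Minimax regret per period at depth $L$.** Holding and setup costs are zero, and $2m\le L\le T/3$.

| Issuance | Demand | Condition on the cap | Rate |
|---|---|---|---|
| FIFO | May exceed $A$ | $A\ge1$ | $\Theta(mA/L)$ |
| LIFO | At most $A$ | $A\ge2\lceil\log_2 2L\rceil$ | $\Theta\big(A/(L\log(L/m))\big)$ |
| FIFO | At most $A$ | $A\ge2$ | $\Theta(mA/L^2)$ |

## 2 RELATED WORK

**Planning in blocks.** Our starting point is Lemma A.2 of Anonymous (2027). For any action-independent demand law and horizon, it bounds the difference in optimal profit between two admissible stocks by a constant $\mathcal S_\sharp$. Optimizing disjoint blocks thus loses at most $\mathcal S_\sharp$ per boundary. We also borrow that paper's cancellation of shared forecasting error. Executing only part of a plan is an established idea, used for example in committed horizon control (Chen et al., 2016).

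**Control with finite forecasts.** Alden & Smith (1992) bound rolling-horizon error in nonhomogeneous MDPs. Zhang et al. (2025) obtain exponential decay in $L$ by assuming that state distributions under competing policies overlap uniformly. Our examples rule out such decay uniformly over perishable demand laws. For durable goods, Morton (1978) gives geometrically converging horizon bounds, Lee & Denardo (1986) bound truncation error in lot sizing, and Cheevaprawatdomrong & Smith (2004) establish forecast horizons.

**Perishable inventory.** Nahmias (1975) and Fries (1975) developed the FIFO dynamic program. Our waste formula is a time-varying form of the pathwise outdating recursions used for constant order-up-to levels (Cohen, 1976; Cooper, 2001). We know of no earlier matching lookahead bounds for this model, or of a separation between the FIFO and LIFO rates.

## 3 PROBLEM FORMULATION

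We use the lost-sales model of Anonymous (2027) with $h=K=0$. Stock starts empty. In period $t$, a policy orders between $0$ and $A$ units and then observes a nonnegative integer demand $D_t$. These units can be sold in periods $t,\dots,t+m-1$, where $m\ge2$, and are wasted if still unsold. Demand has finite means, is unaffected by orders, and may be dependent and nonstationary. It is **bounded** if $D_t\le A$ always.

Let $r,c,p,e\ge0$ be the unit revenue and the purchase, shortage, and expiration costs. Assume
$$u=r+p-c>0,\qquad o=c+e>0.$$
The **loss** is $u$ times lost sales plus $o$ times waste, with waste recorded in a unit's last saleable period. By stock conservation, total profit equals $(r-c)\sum_tD_t$ minus the loss, plus a terminal term in $[-c(m-1)A,\,eA]$.

Regret is expected loss over $T$ periods minus that of the best non-anticipating policy knowing the entire demand law. It differs from profit regret by at most $omA$.

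A **depth-$L$ policy** receives, in each period $t$, the conditional law of $(D_t,\dots,D_{t+L-1})$ given past demand. It may randomize, remember everything, and compute without limit. Define
$$\Lambda(T,L)=\frac1T\ \inf_{\text{depth-}L\text{ policies}}\ \sup_{\text{demand laws}}\ \text{regret}.$$
Constants in $O$, $\Omega$, and $\Theta$ depend only on $u$ and $o$ unless stated otherwise.

## 4 HALF-WINDOW PLANNING

### 4.1 From a forecast window to an order

The **half-window planner** computes a policy minimizing expected loss over the next $L$ periods, or through $T$ if that comes first. It follows this policy for $\lceil L/2\rceil$ periods and then plans again.

For bounded demand, let $C_t^n(x)$ be the optimal expected loss in periods $t,\dots,n$ from the age-indexed stock $x$, allowing orders of any size. Let $Q_t^n(x,S)$ be this value when total stock is first raised to $S\ge|x|$. The **gap** of that order is $Q_t^n(x,S)-C_t^n(x)$. These quantities and $\mathbb E_t$ are conditional on demand before period $t$.

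**Lemma 4.1 (Ordering less).** *For bounded demand and either issuance rule:*

*(a) If $x\le y$ in every cohort, then $0\le C_t^n(y)-C_t^n(x)\le o(|y|-|x|)$.*

*(b) If $|x|\le J\le S$, then $Q_t^n(x,J)\le Q_t^n(x,S)+u\,\mathbb E_t(D_t-J)^+$.*

Taking $J=A$ shows that optimal policies can keep total stock at most $A$. We always choose them this way, so they respect the order cap.

### 4.2 What truncation changes

For horizons $n\le n'$, write $G_t=C_t^{n'}-C_t^n$. Only its variation across stocks affects decisions. Put
$$\beta(L)=\sup\,[G_t(x)-G_t(x')],\tag{1}$$
over bounded laws, histories, horizons $n'\ge n\ge t+L-1$, and stocks with $|x|,|x'|\le A$. This function is nonincreasing. Appendix A.2 shows that it is at most $oA$.

Discarding part of the plan matters. Take FIFO, $A\ge2$, and i.i.d. demand equal to $2$ with probability $\alpha$ and $1$ otherwise, where $0<u\alpha<c(1-\alpha)$. Always ordering up to $2$ has zero loss. A profit-maximizing block with zero terminal value instead stocks one unit in its last period. Disjoint blocks therefore lose $u\alpha$ per block even here.

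## 5 SEPARATING FIFO FROM LIFO

Each construction hides a choice between two endings just beyond the forecast window. Throughout this section, $2m\le L\le T/3$ and the hard laws have independent demands. Proofs are in Appendix B.

### 5.1 Can the full block charge be necessary?

**Proposition 5.1 (Binding capacity).** *Under FIFO with demands in $\{0,\dots,mA\}$, $\Lambda(T,L)=\Omega(mA/L)$.*

The policy has one risky opportunity to build a buffer of order $mA$. Demand then uses all capacity, while FIFO keeps the buffer fresh. Only the hidden ending reveals whether the buffer was needed.

### 5.2 What remains under FIFO when capacity is ample?

**Proposition 5.2 (FIFO lower bound).** *Under FIFO with bounded demand and $A\ge2$, $\Lambda(T,L)=\Omega(mA/L^2)$.*

Consider lifetime two and demand usually equal to one, but occasionally zero or two. We balance the rare events so that stocking one unit and stocking two have nearly equal loss. The cost of inheriting an old unit then passes almost unchanged backward through time. Events of probability about $1/L$ force a mistake of size $1/L$ every $O(L)$ periods.

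### 5.3 Why does LIFO need more lookahead?

**Proposition 5.3 (LIFO lower bound).** *Under LIFO with bounded demand and $A\ge2\lceil\log_2 2L\rceil$,*
$$\Lambda(T,L)=\Omega\!\left(\frac{A}{L\log(L/m)}\right).$$
*For every $A\ge2$, also $\Lambda(T,L)=\Omega(L^{-1-1/\lfloor A/2\rfloor})$.*

With lifetime two and a shifted geometric demand, an optimal policy alternates between covering the whole tail and clearing the shelf. Only the largest possible demand disturbs this alternation. A tail with $O(\log L)$ levels makes that event rare over the entire window, while choosing the wrong parity still has constant cost.

### 5.4 Do the examples fit cyclic demand?

Against unlimited memory, the endings must keep changing, since a repeated ending could be learned. Cycles of length $O(L)$ suffice against a narrower class. Suppose orders depend only on the clock, current stock, and last $L$ forecasts, and vanish when all those forecasts predict zero demand.

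Repeat one ending in every round of Appendix B, and precede each round by $3L$ periods without demand. The shelf then empties, and the policy has identical inputs under both endings through the critical order. The same proofs give the same bounds for at least one of the two cyclic laws.

## 6 FROM TRUNCATION ERROR TO INVENTORY REGRET

### 6.1 How quickly the horizon is forgotten

**Lemma 6.1 (Either issuance rule).** *For $L\ge m$, $\beta(L)=O(A/\log(2L/m))$.*

We impose a common ceiling on two systems until a demand empties both. If every ceiling is expensive relative to its chance of success, the demand tail must decay slowly. Bounded support then bounds that chance from below.

**Lemma 6.2 (FIFO).** *Under FIFO, for every $L\ge1$,*
$$\beta(L)\le\frac{2560\,(u+o)^2}{o}\cdot\frac{mA}{L}.$$

FIFO waste is the weight of a best packing of length-$m$ intervals. We slightly lower the larger of two stock levels. With constant probability, either the systems can cheaply exchange their future plans or the lowering reduces their combined waste. Appendix C proves both lemmas.

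### 6.2 Matching guarantees

**Proposition 6.3 (Planning under a model).** *Let the true demand law and a joint model law both be bounded, with one-step conditionals $\nu_t$ and $\widehat\nu_t$. The half-window planner for the model has regret at most*
$$\frac{2T}{L}\,\beta(\lfloor L/2\rfloor)+4(u+o)A\sum_{t=1}^T\mathbb E\,\mathrm{TV}(\nu_t,\widehat\nu_t).\tag{2}$$

**Theorem 6.4 (Sharp lookahead rates).** *In the model of Section 3, let $2m\le L\le T/3$.*

1. *Under FIFO with unrestricted demand and $A\ge1$, $\Lambda(T,L)=\Theta(mA/L)$.*
2. *Under LIFO with bounded demand and $A\ge2\lceil\log_2 2L\rceil$, $\Lambda(T,L)=\Theta(A/(L\log(L/m)))$.*
3. *Under FIFO with bounded demand and $A\ge2$, $\Lambda(T,L)=\Theta(mA/L^2)$.*

*The half-window planner attains the second and third rates.*

*Proof.* Section 5 gives the lower bounds. The first upper bound is the block guarantee quoted in Section 2, where $\mathcal S_\sharp\le(2u+o)mA$ when $h=0$. For the others, use the true law in Eq. (2) and apply Lemmas 6.1 and 6.2. □

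### 6.3 A guarantee for unknown cyclic demand

**Corollary 6.5.** *In the model of Section 3, assume FIFO and bounded independent demands whose laws have unknown period $H\le H_{\max}$. For $T\ge2$, run the half-window planner at depth $\lceil T^{1/4}\rceil$ on the Dirichlet period mixture of Anonymous (2027), with alphabet $\{0,\dots,A\}$. Its regret is*
$$O\!\left(mA\sqrt T+A\sqrt{T\,[\log H_{\max}+HA\log(T+A+1)]}\right).$$

*Proof.* For an alphabet of size $d$, Proposition 6.1 of that paper bounds the mixture's cumulative expected KL error by $\log H_{\max}+H(d-1)\log(T+d)$. Apply Pinsker's inequality, Cauchy–Schwarz, Eq. (2), and Lemma 6.2. □

## 7 DISCUSSION AND CONCLUSION

The block charge is optimal when capacity binds under FIFO, and loose by a factor of order $L$ when it does not. LIFO permits only a logarithmic gain in $L$ under the stated condition on the cap. For fixed parameters and bounded demand, keeping worst-case regret at $O(\sqrt T)$ requires depth $\Theta(T^{1/4})$ under FIFO. Under LIFO it requires $\Omega(T^{k/(2k+2)})$, where $k=\lfloor A/2\rfloor\ge1$.

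In the bounded class, adding a holding cost $h$ changes $\Lambda$ by at most $hA$, because our planner and the benchmark hold at most $A$ units. We do not determine the large-$L$ rates for fixed $h>0$ or $K>0$, which include the Decision-TabPFN benchmark. Our bounds concern forecast depth; solving each window exactly may still be expensive.

## A BASIC COMPARISONS

### A.1 Fresher stock and smaller orders

**Lemma A.1.** *Two systems receive the same orders and demands. Suppose that initially, for every date, the first has at least as many units saleable at that date. Over any horizon it loses no more sales, and its extra waste is at most its extra initial stock.*

*Proof.* In period $t$, let $Y_j$ count the units on hand that are still saleable at date $j\ge t$. Ordering adds a common amount to $Y_t,\dots,Y_{t+m-1}$. Demand maps $Y_j$ to $(Y_j-D_t)^+$ under LIFO and to $\min\{Y_j,(Y_t-D_t)^+\}$ under FIFO. Expiration deletes coordinate $t$. All these maps are monotone, so the first system has at least as many sales and as much final stock. Conservation gives the waste bound. □

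*Proof of Lemma 4.1.* For the upper bound in (a), let $y$ copy the orders of $x$. For the lower bound, let $x$ copy the orders of $y$ and buy $|y|-|x|$ additional units immediately. It then has the same total stock and is fresher. Lemma A.1 applies in both cases.

For (b), ordering to $J$ leaves no more in any cohort than ordering to $S$. Current waste is no larger, and neither is continuation loss, by (a). Lost sales are $(D_t-J)^+$. □

### A.2 Proof of Proposition 6.3

Write $g_t^n$ for the gap of an order under horizon $n$. For $t\le n\le n'$, subtracting the two Bellman equations gives
$$\mathbb E_tG_{t+1}(x_{t+1})-G_t(x_t)=g_t^{n'}-g_t^n.\tag{3}$$
Run two systems on common demand and put $\Delta_t=G_t(x_t)-G_t(x'_t)$. Since gaps are nonnegative,
$$\Delta_t\le\mathbb E_t\Delta_{t+1}+g_t^n(\text{first system})+g_t^{n'}(\text{second system}).\tag{4}$$
Choose orders that make both gaps zero and iterate to $n+1$, where $G_{n+1}=C_{n+1}^{n'}$. Lemma 4.1(a) yields $\beta(L)\le oA$.

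Now compute all values under the model. Consider one executed half-window whose plan ends at $n<T$, and set $n'=T$. The first system follows the planner. The second starts from the same stock and follows the model's horizon-$T$ optimum. Equation (3) bounds the planner's gap $g_t^T$ by the model expectation of $\Delta_{t+1}-\Delta_t$.

Since $|\Delta_{t+1}|\le oA$, passing to the true expectation costs at most $2oA\,\mathrm{TV}_t$, where $\mathrm{TV}_t=\mathrm{TV}(\nu_t,\widehat\nu_t)$. The variable $\Delta$ starts at zero and ends at most $\beta(\lfloor L/2\rfloor)$. There are at most $2T/L$ such half-windows, and plans ending at $T$ have zero gaps. Hence
$$\sum_t\mathbb E g_t^T\le\frac{2T}{L}\beta(\lfloor L/2\rfloor)+2oA\sum_t\mathbb E\,\mathrm{TV}_t.$$

The last step is the cancellation of Anonymous (2027, Appendix A.5). Any policy keeping stock at most $A$ has true expected loss
$$C_1^T(0)+\sum_t\mathbb E\Big[g_t^T+(\nu_t-\widehat\nu_t)\big[\text{loss}_t+C_{t+1}^T(x_{t+1})\big]\Big].$$
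Subtract $C_{t+1}^T(0)$ inside the inner bracket. The removed term is common to all policies, and the remaining integrand lies in $[0,(u+o)A]$. Comparing the planner with the true optimum therefore adds at most $2(u+o)A\sum_t\mathbb E\,\mathrm{TV}_t$. □

## B LOWER-BOUND CONSTRUCTIONS

We concatenate rounds of length at most $3L$ and fill any remaining periods with zero demand. An independent fair coin selects each round's ending. Once the coins are fixed, demands are independent. It suffices to bound regret averaged over the coins.

### B.1 Proof of Proposition 5.1

Set $t_0=0$, $t_1=\lceil m/2\rceil$, and $t_{j+2}=t_j+m$. Demand occurs only at these dates. Units ordered in interval $j$, meaning $(t_{j-1},t_j]$, can serve exactly the dates $t_j$ and $t_{j+1}$. The interval's capacity $A_j=(t_j-t_{j-1})A$ is at least $b=\lfloor m/2\rfloor A=A_2$.

Let $N=2\lceil L/m\rceil$, and choose $q$ with $uq=2o(1-q)$. The demands in a round are:

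- zero at $t_1$ and $t_{N+2}$;
- $b$ with probability $q$, and otherwise zero, at $t_2$;
- $A_j$ at $t_j$ for $3\le j\le N$;
- $A_{N+1}$ (low ending) or $A_{N+1}+b=mA$ (high ending) at $t_{N+1}$.

The low ending permits zero loss: buy $b$ in interval 2, then top up to each later demand. The high ending permits expected loss $o(1-q)b$: buy $b$ in interval 1 and use full capacity in intervals $2,\dots,N+1$.

Let $y$ be a policy's total order in interval 1. It is independent of the ending because $t_{N+1}-t_1\ge L$. These units are wasted with probability $1-q$. Stock from earlier rounds expires before $t_2$. Under the high ending, total demand therefore exceeds total possible supply by at least $b-y$ with probability $q$. The two regrets sum to at least
$$o(1-q)\,[2y+2(b-y)^+-b]\ge o(1-q)b=\Omega(mA).$$
A round lasts $t_{N+2}\le2L$ periods. □

### B.2 From lifetime two to general lifetime and capacity

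An **$(N,d,\gamma)$-fork** is a pair of lifetime-two instances with $N+3$ independent demands in $\{0,\dots,d\}$, the last of them zero. Their first $N$ demand laws agree. From empty stock, every first order has gap at least $\gamma$ in at least one instance.

**Lemma B.1.** *Let $N=\lceil L/(m-1)\rceil$. For bounded demand and the same issuance rule, an $(N,d,\gamma)$-fork with $d\le A$ implies $\Lambda(T,L)=\Omega(\lfloor A/d\rfloor\gamma/L)$.*

*Proof.* Multiply demands by $\lambda=\lfloor A/d\rfloor$ and place them at epochs $m-1$ periods apart. A round lasts $(m-1)(N+3)\le3L$ periods. Forecasts up to its first epoch do not reveal its ending.

Postpone every order placed between epochs, or at a round's last epoch, to the next epoch. Delete it if no epoch remains. By Lemma A.1 this does not increase loss. The resulting orders may exceed $A$, which is harmless for a lower bound. Each round is now a lifetime-two problem starting empty, and its first order is independent of its coin.

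Color units cyclically with $\lambda$ colors in order of arrival. The shelf always carries consecutive colors, ending with the last color ordered. Indeed, expiration and FIFO remove from the old end, while LIFO removes either a multiple of $\lambda$ from the new end or everything. A demand of $\lambda i$ thus removes $i$ units of each color, or all units of a color that has fewer.

Each color is therefore a non-anticipating copy of the unscaled instance, and their losses add. Averaged over the coin, each exceeds the unscaled optimum by at least $\gamma/2$ per round. An informed policy attains $\lambda$ times that optimum with stock at most $\lambda d\le A$. □

In the next two proofs, $x$ counts old units and $f_t(x)=C_t(x)-C_t(0)\ge0$. Order costs are stated after subtracting $C_{t+1}(0)$. By Lemma 4.1(b), ordering above the largest possible current demand never helps.

### B.3 Proof of Proposition 5.2

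For a small $s>0$, demand in periods $2,\dots,N$ equals $0$, $1$, or $2$ with probabilities
$$\pi_0=s/o,\qquad\pi_1=1-s/o-s/u,\qquad\pi_2=s/u.$$
In period 1, raise $\pi_2$ to $3s/(2u)$ at the expense of $\pi_1$. The endings are $D_{N+1}=1$ and $D_{N+1}=2$, followed by zeros.

For $2\le t\le N$, write $f=f_{t+1}$. The costs under FIFO are:

| Old stock | Level | Cost |
|---|---|---|
| 0 | 0 | $u+O(s)$ |
| 0 | 1 | $s+\pi_0f(1)$ |
| 0 | 2 | $\pi_0f(2)+\pi_1f(1)$ |
| 1 | 1 | $2s$ |
| 1 | 2 | $s+(\pi_0+\pi_1)f(1)$ |
| 2 | 2 | $o(2\pi_0+\pi_1)$ |

Suppose $f(1)\le2s$ and $f(2)=o+O(s)$. The minimum at stock zero is then $s+O(s^2)$, and it lies in $[0,2s]$. Consequently,
$$f_t(1)=\min\{s,f_{t+1}(1)\}+O(s^2).$$
Also $f_t(1)\le2s$ and $f_t(2)=o+O(s)$, with constants that do not grow during the induction.

The first ending gives $f_{N+1}(1)=0$ and $f_{N+1}(2)=o$, so $f_2(1)=O(Ns^2)$. The second gives $f_{N+1}\equiv0$. The table then yields $f_N(1)=s$ and $f_N(2)=o+O(s)$, so $f_2(1)=s+O(Ns^2)$.

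First orders of $0$, $1$, and $2$ cost $u+O(s)$, $3s/2+O(s^2)$, and $s+f_2(1)+O(s^2)$, respectively. Take $s=\varepsilon/N$ for a small constant $\varepsilon=\varepsilon(u,o)$. Orders at most one have gap at least $s/4$ under the first ending. Orders at least two have such a gap under the second. This is an $(N,2,\varepsilon/(4N))$-fork. Since $N=\Theta(L/m)$, Lemma B.1 gives the claim. □

### B.4 Proof of Proposition 5.3

Choose an integer $k\ge1$ and $0<\sigma\le\sigma_0:=\min\{1/2,o/(4u)\}$ with $\sigma^k\le1/(2N)$. Let $X\in\{0,\dots,k\}$ satisfy $\Pr(X\ge i)=\sigma^i$ for $i\le k$. Put
$$s=\frac{u\sigma}{1-\sigma}\le o(1-\sigma),\qquad\theta=1-\sigma^k.$$
Then $u\,\mathbb E(X-i)^+=s(\sigma^i-\sigma^k)$.

Demand is distributed as $k+X$ in periods $2,\dots,N$ of the first instance and periods $2,\dots,N+1$ of the second. One demand of exactly $k$ follows, and then zeros. During the random stretch, levels below $k$ are dominated by $k$. We need only consider levels $k+i$ with $0\le i\le k$, and stocks $x\le k$.

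We claim that $f_t(x)$ has a common value $\kappa_t\in[0,s]$ for $1\le x\le k$. This holds with value zero at the deterministic demand $k$. Proceed backward.

If $x\ge1$, level $k$ clears the shelf and costs $\theta s$. Under LIFO, any higher level wastes an old unit when $X=0$, so it costs at least $o(1-\sigma)\ge s$. The minimum is $\theta s$.

If $x=0$, level $k+i$ costs $s(\sigma^i-\sigma^k)+\kappa_{t+1}(1-\sigma^i)$. Since $\kappa_{t+1}\le s$, the minimum is $\theta\kappa_{t+1}$, attained at $i=k$. This proves the claim, with
$$\kappa_t=\theta(s-\kappa_{t+1}).$$
The fixed point is $\kappa^*=\theta s/(1+\theta)\in[s/3,u]$. In the two instances, $\kappa_2-\kappa^*$ has opposite signs and magnitude at least $\theta^N\kappa^*\ge\kappa^*/2$.

Let the first demand be $k+1$ with probability $\alpha=\kappa^*/(u+\kappa^*)\le1/2$, and $k$ otherwise. Ordering $k$ costs $u\alpha=(1-\alpha)\kappa^*$, and smaller orders are no better. Ordering $k+1$ costs $(1-\alpha)\kappa_2$, and larger orders are no better. We obtain an $(N,2k,u\sigma/12)$-fork.

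Apply Lemma B.1, noting that $N\le L$ and $N=\Theta(L/m)$. The first claim uses $\sigma=\sigma_0$ and $k=\lceil\log_2 2N\rceil$. The second uses $k=\lfloor A/2\rfloor$ and $\sigma=\sigma_0(2N)^{-1/k}$. □

## C TRUNCATION BOUNDS

Relabel the current period as 1. Fix stocks $x,x'$ and horizons $n\le n'$ as in Eq. (1). We bound $\Delta_1=G_1(x)-G_1(x')$.

### C.1 Proof of Lemma 6.1

Suppose $\beta(L)\le B$ with $B>0$, and put $k=\lceil32uA/B\rceil$. We show that
$$\beta(L+km)\le B\Big(1-\tfrac14\exp(-2uA/B)\Big).\tag{5}$$

Divide the first $km$ periods into blocks of length $m$. Let $V_i$ be the demand of block $i$, truncated at $A$. Call the block *quiet* if the conditional mean of $V_i$ at its start is at most $B/(8u)$. Let $\tau$ be the first period of the first quiet block, or $km+1$ if there is none.

For $z\in\{0,\dots,A\}$, define
$$J_t^z=\max\Big\{z,\ A-\sum_{j<t}D_j\Big\},\qquad\rho_z=\inf\{t:D_t\ge J_t^z\},$$
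$$P_z=\Pr(\rho_z<\tau),\qquad\phi_z=\mathbb E\big[(D_{\rho_z}-J^z_{\rho_z})\mathbf 1\{\rho_z<\tau\}\big].$$

**Forcing the systems to meet.** While $t<\tau$ and $t\le\rho_z$, each system chooses its best level at most $J_t^z$. The first uses horizon $n$ and the second uses $n'$. This is feasible because $J_1^z=A$ and $(J_t^z-D_t)^+\le J_{t+1}^z$. By Lemma 4.1(b), their expected gaps total at most $2u\phi_z$. There are three outcomes.

- If $\rho_z<\tau$, both systems empty and $\Delta$ becomes zero.
- If $\tau\le\min\{km,\rho_z\}$, both stop ordering until the quiet block ends or its demand reaches $A$. Both are then empty. Demand during the wait is at most $2V_i$, so the additional conditional expected gaps total at most $4u\cdot B/(8u)=B/2$.
- Otherwise, $\Delta_{km+1}\le B$.

Put $q=\Pr(\tau\le\min\{km,\rho_0\})$. Since $\rho_z\ge\rho_0$, stopping Eq. (4) at these outcomes gives
$$\Delta_1\le B-(BP_z-2u\phi_z)-Bq/2.\tag{6}$$

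**Choosing the ceiling.** If the overshoot at $\rho_z$ is positive, then $\rho_{z+1}=\rho_z$ and the overshoot falls by at most one. Thus $\phi_z\le\phi_{z+1}+P_{z+1}$. Also $\phi_A=0$.

Let $\delta=\max_z(BP_z-2u\phi_z)$ and $\psi_z=2u\phi_z+\delta\ge BP_z$. Then $\psi_z\le(1+2u/B)\psi_{z+1}$ and $\psi_A=\delta$. Hence
$$\delta\ge BP_0\exp(-2uA/B).$$

Consider the blocks that start before $\tau$ and no later than $\rho_0$. Their $V_i$ sum to at most $2A$, and each has conditional mean above $B/(8u)$. Their expected number is therefore at most $16uA/B\le k/2$. With probability $1-P_0-q$, all $k$ blocks are of this kind. Thus $P_0+q\ge1/2$, and Eq. (6) gives Eq. (5).

**Iteration.** Let $R=L/m\ge2$ and start from $\beta(0)\le oA$. While $B\ge8uA/\log R$, a step uses at most $(4\log R+1)m$ periods and multiplies $B$ by at most $1-R^{-1/4}/4$. Therefore
$$\beta(L)\le\max\left\{\frac{8uA}{\log R},\ oA\exp\left(-\frac{R^{-1/4}}4\left\lfloor\frac R{4\log R+1}\right\rfloor\right)\right\}=O(A/\log R).$$
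For $1\le R<2$, use $\beta\le oA$. □

### C.2 FIFO waste as an interval packing

Call a set of integers *separated* if its distinct elements differ by at least $m$. For a finitely supported sequence $a$, let
$$w(a)=\max_{F\text{ separated}}\ \sum_{j\in F}a_j.$$

Suppose a FIFO system orders up to a target $S_j\in\{0,\dots,A\}$ in each period $j\ge1$, ordering nothing if it already exceeds the target. Its lost sales are at most $(D_j-S_j)^+$. For $2-m\le j\le0$, let $S_j$ count the initial units ordered no later than $j$, and put $D_j=0$. For horizon $n$, define
$$a_j=S_j-(D_j+\dots+D_{j+m-1}),\qquad2-m\le j\le n-m+1,$$
and set all other weights to zero. Subscripts such as $a_{\le j}$ denote restriction.

**Lemma C.1.** *Cumulative waste through period $t\le n$ is $W_t=w(a_{\le t-m+1})$.*

*Proof.* For $j\ge1$, consider the units present after ordering in period $j$. For $j\le0$, consider the $S_j$ initial units just defined. In either case there are at least $S_j$ of them, and all leave by period $j+m-1$. They account for all waste in periods $j,\dots,j+m-1$. Thus $W_{j+m-1}-W_{j-1}\ge a_j$, where $W_t=0$ for $t\le0$.

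If a unit ordered in period $j$ is wasted, there were exactly $S_j$ such units, and FIFO served all demand in that interval from them. Equality then holds. Otherwise $W_{j+m-1}=W_{j+m-2}$. Hence
$$W_{j+m-1}=\max\{W_{j+m-2},\ W_{j-1}+a_j\},$$
which is the recursion for a best separated set. □

### C.3 Lowering the larger of two sequences

**Lemma C.2 (Exchange).** *Let $a,b\le A$ be finitely supported, let $Z>0$, and let $q\ge4A/Z+1$ be an integer. On an interval $I$, cap both $a_j$ and $b_j$ at $\max\{a_j,b_j\}-Z$, obtaining $\tilde a,\tilde b$. Suppose $\max\{a_i,b_i\}\ge Z$ at an index $i$, and $I$ contains all integers within distance less than $qm$ of $i$. Then*
$$w(a)+w(b)\ge w(\tilde a)+w(\tilde b)+Z/2.$$

*Proof.* Let $F,F'$ be optimal for $\tilde a,\tilde b$. If $a_j\ge b_j-Z/2$ for some $j\in F\cap I$, then $a_j-\tilde a_j\ge Z/2$ and we are done. The same holds for $F'$ with the roles reversed. We may therefore assume
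$$b_j>a_j+Z/2\ \text{ on }F\cap I,\qquad a_j>b_j+Z/2\ \text{ on }F'\cap I.$$
In particular, $F$ and $F'$ are disjoint within $I$. It suffices to increase their combined weight under $a,b$ by $Z/2$.

If no point of $F\cup F'$ is within distance less than $m$ of $i$, add $i$ to the set where its weight is larger. This gains at least $Z$.

Otherwise choose such a point. List $F\cup F'$ in increasing order and take the maximal run containing that point whose successive gaps are below $m$. If the run has at most $q$ points, it lies in $I$. Move each of its points to the other set. Both sets stay separated, and the gain is at least $Z/2$.

If the run is longer, move $q$ consecutive points including the chosen one. They also lie in $I$. At most one outside point on each side is within distance less than $m$ of this segment, because it cannot belong to the same original set as the nearer endpoint. Deleting these points restores separation. The gain is at least $qZ/2-2A\ge Z/2$. □

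### C.4 Proof of Lemma 6.2

Suppose $\beta(L)\le B$ with $0<B\le oA$. Put
$$z=\frac B{4(u+o)},\qquad k=\lceil A/z\rceil,\qquad\eta=\frac o{16(u+o)}.$$
We prove
$$\beta(L+20km)\le(1-\eta)B.\tag{7}$$

Let $S_t$ be the post-order stock levels of a deterministic optimal policy for $(x,n)$. Define $S'_t$ likewise for $(x',n')$. Both are functions of past demand. Let $a,b$ be their weight sequences, and put $\bar S_t=\max\{S_t,S'_t\}$. We have
$$\Delta_1=[C_1^{n'}(x)+C_1^n(x')]-[C_1^n(x)+C_1^{n'}(x')].$$
It thus suffices to construct policies for the exchanged horizons and bound their extra combined loss.

**The modified policies.** Independently of demand, draw $Z\in\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. During $I=\{1,\dots,19km\}$, cap both targets at $(\bar S_t-Z)^+$.

Call $t$ a *near sell-out* if $\bar S_t-D_t<z$. In any other period, integrality gives $\bar S_t-Z\ge D_t$. The cap then causes no extra lost sales, and its positive part is inactive.

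The *checkpoints* are $t=(9k+i)m$ for $1\le i\le k$. At a checkpoint, define
$$\mathcal E_t=\{\max\{a_j,b_j\}>z\text{ for some }t-m<j\le t\}.$$
Call $t$ *safe* if $\Pr(\mathcal E_t\mid D_1,\dots,D_t)\le z/A$.

Let $\rho$ be the first near sell-out or safe checkpoint in $I$. It does not depend on $Z$. After period $\rho$, remove the cap and exchange the two target sequences. If no such period exists, write $\rho=\infty$ and continue optimally for the exchanged horizons after $I$.

**Cost when $\rho<\infty$.** Let $W_t$ be the first original system's cumulative waste. By Lemma C.1,
$$w(a)\ge W_\rho+w(a_{>\rho}).$$
The first modified system wastes at most $w(\tilde a_{\le\rho})+w(b_{>\rho})$, where tildes denote capped weights. Symmetric statements hold for the second system. The extra combined waste is therefore at most $w(\tilde a_{\le\rho})-W_\rho$ plus its counterpart for $b$.

Suppose $\rho$ is a near sell-out. Fewer than $z$ units remain in each original system, so
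$$w(\tilde a_{\le\rho})\le w(a_{\le\rho})=W_{\rho+m-1}\le W_\rho+z.$$
Each modified system also loses at most $Z$ extra sales in period $\rho$. The expected extra loss is at most $2(u+o)z=B/2$.

Otherwise $\rho$ is a safe checkpoint, and no near sell-out has occurred. Outside $\mathcal E_\rho$, the capped weights in $(\rho-m,\rho]$ are at most $\lfloor z\rfloor-Z\le0$. A separated set contains at most one of these indices, so
$$w(\tilde a_{\le\rho})\le W_\rho+A\mathbf 1_{\mathcal E_\rho}.$$
The conditional expected extra loss is at most $2oA\cdot z/A\le B/2$.

**Cost when $\rho=\infty$.** At least $L$ periods remain after $I$. Since $\beta(L)\le B$, continuing optimally for the exchanged horizons costs at most $B$ more than continuing optimally for the original horizons. The latter costs no more than resuming the original targets. We may therefore charge $B$ and evaluate the unexchanged targets, capped on $I$.

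These targets add neither lost sales nor waste. Suppose that some $\mathcal E_t$ occurs and $Z>0$. Then $Z\ge z/2$, and some index in $(9km,10km]$ has weight at least $\lceil z\rceil\ge Z$. Lemma C.2 applies with $q=9k$ and saves $Z/2$ units of waste. This saving also holds trivially when $Z=0$.

**Combining the cases.** Each $\mathcal E_t$ is determined by the next checkpoint. At an unsafe checkpoint, it has conditional probability above $z/A$. Successive conditioning gives
$$\Pr(\rho=\infty\text{ and no }\mathcal E_t\text{ occurs})\le(1-z/A)^k\le\tfrac12.$$
Since $oz\le B$,
$$\Delta_1\le B-\frac B2\Pr(\rho<\infty)-\frac{oz}2\Pr(\rho=\infty\text{ and some }\mathcal E_t\text{ occurs})\le B-\frac{oz}4.$$
This is Eq. (7).

Finally, set $B_i=oA(1-\eta)^i$. Passing from $B_i$ to $B_{i+1}$ uses at most $160(u+o)mA/B_i$ periods. If exactly $j$ steps fit within $L$ periods, then $\beta(L)\le B_j$ and
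$$L<160(u+o)mA\sum_{i=0}^j\frac1{B_i}\le\frac{160(u+o)mA}{\eta B_j}.$$
Substituting $\eta$ proves the lemma. □
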